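# Detection of Image Structures in Time Almost Linear in the Rao Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract**—A curve is usually found in an image by testing one sample from each small cell of a parameter space. The number of cells is proportional to the volume under the Rao metric, which is of order $R^n$ for a cube with $n$ parameters and Rao diameter $R$. It is shown that, if an additive error $\varepsilon$ is allowed in the normalized Hough transform, then the cost of detection is governed by the diameter. The structures are plane curves or hypersurfaces in a compact real analytic family, such that every change of parameters moves every patch of the structure to first order. For each such family and each $\eta>0$, a randomized algorithm tabulates the whole Hough transform of any image with values in $[0,1]$, to within $\varepsilon$, in $O(R^{1+\eta}\varepsilon^{-C})$ unit cost steps. The constant $C$ depends on the family and on $\eta$, but the exponent of $R$ is independent of $n$. For example, at fixed $\varepsilon$, a compact family of ellipses is searched in an $m\times m$ image in $O(m^{1+\eta})$ steps, whereas the Hough accumulator has of order $m^5$ cells. For small fixed $\varepsilon$, every algorithm must read $\Omega(R)$ pixels. The proof uses the decoupling theorem of Bourgain, Demeter, and Guth.

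**Index Terms**—Analysis of algorithms, curve detection, Fourier decoupling, Hough transform, Rao metric, sublinear algorithms.

## 1 Introduction

The chief obstacle to the use of the Hough transform [7] is the number of parameters. In an $m\times m$ image there are of order $m^2$ distinguishable lines, $m^3$ circles, and $m^5$ ellipses. Maybank [16] gives these counts a statistical basis. The conditional density $p(x|\theta)$ for a measurement defines the Rao metric on the parameter space $T$, and the volume of $T$ under this metric is proposed as the measure of the difficulty of the search. The open directions in [16] include structures other than lines, better sample points, and faster algorithms. The lack of an interpretation for large geodesic distances is also noted there.

The volume counts the structures which can be told apart in some image. A search is carried out in one image, and it turns out that one image can tell apart very few of them. Let $f$ be an image with values in $[0,1]$, and let
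$$H(\theta)=\int f(x)\,p(x|\theta)\,dx \tag{1}$$
be its normalized Hough transform. Let $R$ be the Rao diameter of the box of parameters to be searched. The following results are obtained for the regular families of curves and hypersurfaces defined in Section 3.1. In each case $\eta>0$ is arbitrary and $C$ depends only on the family and on $\eta$.

1) For every image, the box can be divided into $O(R^{1+\eta}\varepsilon^{-C})$ cells on each of which $H$ is within $\varepsilon$ of a constant. The same bound applies to the number of peaks of $H$ separated by valleys of depth $\varepsilon$.

2) The cells and the constants can be computed in $O(R^{1+\eta}\varepsilon^{-C})$ steps by a randomized algorithm. For an $m\times m$ image with noise of one pixel, $R=O(m)$. Thus, if $\eta<1$, $\varepsilon$ is fixed, and $m$ is large, then most pixels are never read.

3) The exponent 1 cannot be reduced, for any regular family.

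No statistical assumption is made about the clutter. It may be dense, textured, or chosen by an adversary. The price is the factor $\varepsilon^{-C}$. The proof gives a large value of $C$, so the result is asymptotic, and it gives no improvement for very faint structures.

Earlier methods are reviewed in Section 2 and the theorems are stated in Section 3. Section 4 bounds the number of polynomials which an image can support at a given scale. Section 5 reduces a regular family to a normal form. The algorithms are analyzed in Section 6, lower bounds are obtained in Section 7, and Section 8 concludes.

## 2 Curve Detection

An accumulator for a family with $n$ parameters has of order $m^n$ cells. This remains true if the cells are placed using the Rao metric [16], [17]. Random sampling of the pixels [14] reduces the number of votes, but not the number of cells. RANSAC [8] avoids the accumulator. However, if a constant fraction of the pixels contain measurements, then the inlier fraction is $O(1/m)$, and $\Omega(m^n)$ minimal samples are expected before one consists entirely of inliers. Hierarchical voting [15], [1] is often fast in practice, but its worst case bounds have exponents which grow with $n$. For lines, an approximate transform is available in time $O(m^2\ln m)$ [5].

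Faster methods exist if the background is independent noise or uniform clutter. Long straight and curved edges can then be detected in sublinear time [13], [19], and smooth curves can be detected by linking polynomial pieces [2], [3]. The randomness of the background ensures that few pieces pass a local test. No earlier algorithm appears to have an exponent independent of $n$ on arbitrary images.

The method described here also grows polynomial pieces. Each piece is tested on the difference between two blurred versions of the image, and a deterministic inequality shows that few pieces pass. The pruning follows the pattern of the Goldreich-Levin algorithm [11], in which Parseval's identity plays the same role.

The inequality is a local smoothing estimate, of a kind studied by Wolff [20] for circles. Estimates for families with many parameters are obtained by Gan, Guo, and Wang [9], Chen, Guo, and Yang [6], and Zahl [22], under nondegeneracy or curvature conditions. Lemma 1 below is a version of the estimates in [6], [9], and no novelty is claimed for it. Its proof follows their use of decoupling, together with the iteration of Pramanik and Seeger [18]. The new contributions are the algorithm, the transfer from polynomials to all regular families with no curvature condition, and the resulting determination of the cost of detection.

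The Rao distance has known interpretations in other settings, for example as a count of distinguishable intermediate distributions [21] and in path sampling [10]. The interpretation obtained here is computational.

## 3 Probabilistic Model and Results

### 3.1 Regular Families

The measurement space is $\mathbb R^{d+1}$, where $d\ge1$. The case $d=1$ is that of curves in an ordinary image. A box is a product of compact intervals. The parameter space is a box $T\subset\mathbb R^n$ with nonempty interior. A compact parameter manifold can be treated one box at a time.

Let $U=[0,1]^d$. The structure $M(\theta)$ is a union of patches $\Phi_b(\theta,U)$, $1\le b\le b_0$. Let $G_\sigma$ be the Gaussian density with covariance $\sigma^2I$, where $0<\sigma\le1$. Following [16], $p(x|\theta)$ is obtained by diffusing a probability measure on $M(\theta)$,
$$p(x|\theta)=\sum_{b=1}^{b_0}\int_U G_\sigma\big(x-\Phi_b(\theta,u)\big)\,h_b(\theta,u)\,du .$$
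The functions $\Phi_b$, $h_b$ do not depend on $\sigma$. The family is *regular* if the following conditions hold.

- **(R1)** Each $\Phi_b$ is real analytic on a neighborhood of $T\times U$, and its derivative with respect to $u$ has rank $d$. A continuous unit normal is denoted by $\nu_b(\theta,u)$.
- **(R2)** Each $h_b$ is nonnegative and Lipschitz, and $\sum_b\int_U h_b(\theta,u)\,du=1$.
- **(R3)** For every $b$, every $\theta\in T$, and every nonzero $v\in\mathbb R^n$, the normal velocity $u\mapsto\nu_b\cdot\partial_v\Phi_b$ is not identically zero. Here $\partial_v$ is the derivative with respect to $\theta$ in the direction $v$.

The lines in the unit disc considered in [16] form a regular family if their distance from the center is bounded away from 1. So do the graphs of $\sum_i\theta_i\psi_i(u)$, for any linearly independent analytic functions $\psi_i$.

Circles and ellipses are also regular. Write an ellipse as $x_0+Qe$, where $e=(\cos2\pi u,\sin2\pi u)$ and $Q$ ranges over a box of symmetric positive definite matrices. The normal velocity is a nonzero multiple of $e^\top Q^{-1}\dot x_0+e^\top Q^{-1}\dot Qe$. If it vanishes identically, then its odd part gives $\dot x_0=0$, and its even part gives $Q^{-1}\dot Q+\dot QQ^{-1}=0$. It follows that $\dot Q=0$.

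### 3.2 The Rao Metric

The Rao metric is used throughout in its low noise form [16, (34)], which in the present notation is
$$v^\top K(\theta)v=\sigma^{-2}\sum_b\int_U(\nu_b\cdot\partial_v\Phi_b)^2\,h_b\,du. \tag{2}$$
A nonzero analytic function on a connected domain is nonzero almost everywhere. Thus (R3) implies that $K$ is positive definite. If $M(\theta)$ is a single connected analytic hypersurface depending analytically on $\theta$, then the converse also holds. In that case (R3) says only that $K$ is a Riemannian metric.

Let $|\cdot|$ be the maximum norm. Since $T$ is compact and convex, the geodesic distance in $T$ satisfies
$$c\,|\theta-\theta'|/\sigma\le\operatorname{dist}_K(\theta,\theta')\le C\,|\theta-\theta'|/\sigma. \tag{3}$$
Here and below, $c$ and $C$ are positive constants which may change from line to line. They never depend on the image, on $\sigma$, or on the accuracy required. A cube in $T$ with Rao diameter $R$ has Rao volume of order $R^n$.

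### 3.3 Images and Costs

An *image* is a Borel function $f:\mathbb R^{d+1}\to[0,1]$, and $H$ is defined by (1). For example, let the unit square be divided into $m\times m$ pixels, let $\sigma=1/m$, and let $f$ be the indicator function of the pixels containing a measurement. Then $mH(\theta)$ is a weighted count of the inliers for $M(\theta)$, and an error $\varepsilon$ in $H$ is an error $\varepsilon m$ in the count.

Each of the following is one *step*: an arithmetic or rounding operation on real numbers, a memory access, the drawing of a uniform or Gaussian random number, and the reading of $f$ at one point. It is also one step to evaluate one of the fixed functions which describe the family. These are $\Phi_b$, $\nu_b$, $h_b$, and the function $Y$ of Section 5 with finitely many of its derivatives.

### 3.4 The Cost of Detection

**Theorem 1.** *For each regular family and each $\eta>0$, there are a constant $C$ and a randomized algorithm with the following properties. Let $0<\sigma\le1$ and $0<\varepsilon,e_f\le1/2$. Let $S\subseteq T$ be a box with Rao diameter $R\ge1$, and let $f$ be any image. The algorithm stops after at most*
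$$C\,R^{1+\eta}\,\varepsilon^{-C}\,\ln^2(2/e_f)$$
*steps. It outputs a partition of $S$ into boxes and a function $\hat H$ which is constant on each box. With probability at least $1-e_f$,*
$$|\hat H(\theta)-H(\theta)|\le\varepsilon\quad\text{for all }\theta\in S.$$

Boundary points may be assigned to any box containing them. If the algorithm succeeds, then any point at which $\hat H$ is largest maximizes $H$ to within $2\varepsilon$. For any threshold $\tau$, the boxes with $\hat H\ge\tau-\varepsilon$ contain every structure with $H\ge\tau$ and none with $H<\tau-2\varepsilon$.

**Theorem 2.** *For each regular family there are $\varepsilon_0,c>0$ with the following property. Let $S\subseteq T$ be convex, with Rao diameter $R\ge1$. Suppose that a randomized algorithm distinguishes, with probability at least $2/3$, the image $f=0$ from every image for which $H\ge\varepsilon_0$ at some point of $S$. Then the algorithm reads $f$ at least $cR$ times in the worst case. This holds even for binary images with pixels of side $\sigma$.*

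It follows that, for fixed $\varepsilon<\varepsilon_0/2$ and $e_f=1/3$, the least cost of tabulating $H$ lies between $cR$ and $CR^{1+\eta}$. By (3), this applies both to the segment joining two structures at Rao distance $R$ and to any box of comparable diameter containing it. A large Rao distance is therefore the cost of searching between the two structures, up to a factor $R^{o(1)}$.

**Corollary.** *In the setting of Theorem 1, let $\Theta\subseteq S$. Suppose that every path in $S$ joining distinct points $\theta,\theta'\in\Theta$ contains a point at which $H\le\min\{H(\theta),H(\theta')\}-\varepsilon$. Then $\Theta$ has at most $CR^{1+\eta}\varepsilon^{-C}$ elements.*

*Proof.* Take a successful output with accuracy $\varepsilon/3$ and $e_f=1/2$. Each box is convex and $H$ varies on it by at most $2\varepsilon/3$. It contains at most one point of $\Theta$. ∎

It is assumed from now on that $\eta<1$.

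## 4 Number of Polynomials Supported by an Image

Let $F:U\times\mathbb R\to[0,1]$ be a Borel function. For $\delta>0$, define
$$F_\delta(u,y)=\frac1{2\delta}\int_{-\delta}^{\delta}F(u,y+s)\,ds,\qquad D_\delta=F_\delta-F_{2\delta}. \tag{4}$$
Then $|D_\delta|\le1$, and both $F_\delta$ and $D_\delta$ are Lipschitz in $y$ with constant $1/\delta$. The function $D_\delta$ contains the detail of $F$ at scale $\delta$. It is shown in this section that $D_\delta$ has a large average on only about $1/\delta$ essentially different polynomial graphs, for any fixed degree.

### 4.1 Decoupling

The *spectrum* of a function is the support of its Fourier transform. Let $\Gamma_j(s)=(s,s^2,\ldots,s^j)$. The following theorem is due to Bourgain, Demeter, and Guth [4]. The form used here follows from [12, Theorem 1.2 and Lemma 3.6].

**Decoupling Theorem.** *Let $j\ge1$, $p=j(j+1)$, $A_0\ge1$, and $\eta'>0$. There is a constant $C=C(j,A_0,\eta')$ such that, if $B$ is a power of 2 and $\varphi_1,\ldots,\varphi_B$ are Schwartz functions on $\mathbb R^j$, with the spectrum of $\varphi_i$ within distance $A_0B^{-j}$ of $\Gamma_j([(i-1)/B,i/B])$, then*
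$$\Big\|\sum_i\varphi_i\Big\|_p\le CB^{\eta'}\Big(\sum_i\|\varphi_i\|_p^2\Big)^{1/2}.$$

On setting $\eta'=\eta/(2p)$ and using Hölder's inequality, it follows that
$$\Big\|\frac1B\sum_i\varphi_i\Big\|_p^p\le C_1B^{\eta/2-p/2}\,\frac1B\sum_i\|\varphi_i\|_p^p, \tag{5}$$
where $C_1$ does not depend on $B$.

Inequality (5) also holds for Schwartz functions on a space of higher dimension, provided a surjective linear map $\Lambda$ onto $\mathbb R^j$ takes their spectra into the above neighborhoods. To see this, apply (5) to the functions $z\mapsto\varphi_i(q+\Lambda^\top z)$ and integrate over $q\in\ker\Lambda$.

### 4.2 A Single Frequency Band

**Lemma 1.** *Let $k\ge1$, $p=k(k+1)$, $A\ge1$, and $\gamma(s)=(1,s,\ldots,s^k)$. Let $\mu>0$. Let $G:[0,1]\times\mathbb R\to\mathbb C$ be Borel, with $|G|\le1$, and suppose that each $G(s,\cdot)$ is continuous with spectrum in $\{\mu/2\le|\xi|\le2\mu\}$. Then*
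$$\int_{[-A,A]^{k+1}}\Big|\int_0^1G\big(s,q\cdot\gamma(s)\big)\,ds\Big|^p\,dq\le C(k,A,\eta)\,\mu^{-k+\eta}.$$

*Proof.* The case $\mu\le1$ is trivial, so let $\mu>1$. Let $B$ be a power of 2, depending only on $k$ and $\eta$, to be fixed below. A smooth partition of unity in $\xi/\mu$ writes $G$ as a sum of functions, each with spectrum in an interval
$$|\xi/\xi_0-1|\le B^{-k},\qquad \mu/2\le|\xi_0|\le2\mu. \tag{6}$$
The number of these functions and their supremum norms are bounded in terms of $B$ and $k$. It thus suffices to treat the case in which the spectrum of each $G(s,\cdot)$ lies in one fixed interval (6).

Choose a Schwartz function $\chi$ on $\mathbb R^{k+1}$ with spectrum in the unit ball, such that $|\chi|\le1$ everywhere and $|\chi|\ge1/2$ on $[-A,A]^{k+1}$. For a closed interval $I\subseteq[0,1]$, define
$$\varphi_I(q)=\frac{\chi(q)}{|I|}\int_IG\big(s,q\cdot\gamma(s)\big)\,ds.$$
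This is a Schwartz function, because each derivative of $G$ in its second argument is bounded. Its spectrum lies within distance 1 of the set of points $\xi\gamma(s)$ with $s\in I$ and $\xi$ as in (6). Divide $[0,1]$ into $B^i$ equal intervals, and let $\Omega_i(p')$ be the average over these intervals of $\int|\varphi_I|^{p'}$. Since $|\varphi_I|\le1$, $\Omega_i(p')$ is nonincreasing in $p'$.

Let $i_*=\lfloor\log_B\mu\rfloor$ and $p_0=p$. For $1\le i\le i_*$, define
$$j_i=\min\{k,\lfloor i_*/i\rfloor\},\qquad p_i=j_i(j_i+1).$$
Then $p_0\ge p_1\ge\cdots\ge p_{i_*}\ge2$.

Fix $i$, write $j=j_i$, and let $I=[s_0,s_0+\ell]$ be one of the intervals of length $\ell=B^{-(i-1)}$. The components of $\Gamma_j((s-s_0)/\ell)$ are linearly independent polynomials in $s$ of degree at most $k$. There is therefore a surjective linear map $\Lambda:\mathbb R^{k+1}\to\mathbb R^j$ such that
$$\Lambda\gamma(s)=\Gamma_j\big((s-s_0)/\ell\big),\qquad\|\Lambda\|\le C(k)\,\ell^{-j}.$$
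Since $ij\le i_*$, it follows that $\ell^{-j}\le\mu B^{-j}$. Let $I'$ be one of the $B$ equal parts of $I$. The map $\xi_0^{-1}\Lambda$ takes the spectrum of $\varphi_{I'}$ to within distance
$$\sqrt k\,B^{-k}+2C(k)\,\ell^{-j}/\mu\le A_0B^{-j}$$
of the corresponding arc of $\Gamma_j$, where $A_0$ depends only on $k$.

The function $\varphi_I$ is the average of the $\varphi_{I'}$, so (5) applies. Fix $B$ such that $C_1\le B^{\eta/2}$ for all $j\le k$. Averaging over $I$ gives
$$\Omega_{i-1}(p_{i-1})\le\Omega_{i-1}(p_i)\le B^{\eta-p_i/2}\,\Omega_i(p_i). \tag{7}$$
The exponents in (7) are summed by changing the order of summation,
$$\sum_{i=1}^{i_*}\frac{p_i}2=\sum_{i=1}^{i_*}\sum_{j=1}^{j_i}j=\sum_{j=1}^kj\Big\lfloor\frac{i_*}j\Big\rfloor\ge ki_*-k^2.$$
Finally, $\Omega_{i_*}(p_{i_*})\le\|\chi\|_2^2$. It follows that
$$\Omega_0(p)\le\|\chi\|_2^2\,B^{k^2}B^{-(k-\eta)i_*}\le C\mu^{-k+\eta}.$$
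The integral in the statement is at most $2^p\,\Omega_0(p)$. ∎

### 4.3 Counting the Polynomials

Let $\mathcal P$ be the space of real polynomials on $\mathbb R^d$ of degree at most $l\ge1$ in each variable. Let $|P|$ be the largest absolute value of a coefficient of $P$. Define
$$E(P)=\int_UD_\delta\big(u,P(u)\big)\,du.$$

**Lemma 2.** *Let $0<\delta,\lambda\le1$ and $A\ge1$. Let $\mathcal Q\subset\mathcal P$. Suppose that $|P|\le A$ and $|E(P)|\ge\lambda$ for all $P\in\mathcal Q$, and that $|P-P'|\ge\lambda\delta/A$ for distinct $P,P'\in\mathcal Q$. Then*
$$\#\mathcal Q\le C\,\delta^{-1-\eta}\lambda^{-C},$$
*where $C$ depends only on $d$, $l$, $A$, and $\eta$.*

*Proof.* Let $k+1=(l+1)^d$ be the dimension of $\mathcal P$, and let $p=k(k+1)$. It is first shown that, for every $A\ge1$,
$$\int_{|P|\le A}|E(P)|^p\,dP\le C\delta^{k-\eta}. \tag{8}$$

Suppose that $d=1$. By (4), $D_\delta$ is the convolution of $F$, in $y$, with a kernel $\omega$. This kernel is supported in $[-2\delta,2\delta]$ and has integral 0. Its $L^1$ norm is at most 2 and its total variation is at most $C/\delta$. Choose a Schwartz function $\psi$ with spectrum in $\{1/2\le|\xi|\le2\}$, such that $\sum_\mu\hat\psi(\xi/\mu)=1$ for $\xi\ne0$, where $\mu$ ranges over the integer powers of 2. Let $\psi_\mu(y)=\mu\psi(\mu y)$. Then
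$$\|\omega*\psi_\mu\|_1\le C\min\{\mu\delta,(\mu\delta)^{-1}\}.$$
The first bound uses $\int\omega=0$ and $\|\psi_\mu'\|_1\le C\mu$. The second uses the total variation of $\omega$ and the fact that $\psi_\mu$ has an antiderivative with $L^1$ norm at most $C/\mu$.

The series $\sum_\mu\omega*\psi_\mu$ thus converges in $L^1$, and its Fourier transform shows that the sum is $\omega$. Apply Lemma 1 to a suitable multiple of each $F*\omega*\psi_\mu$. By Minkowski's inequality, the $p$th root of the left-hand side of (8) is at most
$$C\sum_\mu\min\{\mu\delta,(\mu\delta)^{-1}\}\,\mu^{-(k-\eta)/p}\le C\delta^{(k-\eta)/p},$$
because $0<(k-\eta)/p<1$.

For general $d$, set $F=0$ for $u\notin U$, and let $\zeta(s)=(s,s^{l+1},\ldots,s^{(l+1)^{d-1}})$. Then
$$E(P)=\int_{[-1,1]^d}\int_0^1D_\delta\big(z+\zeta(s),P(z+\zeta(s))\big)\,ds\,dz.$$
The map $P\mapsto P(z+\zeta(\cdot))$ is a linear bijection from $\mathcal P$ to the polynomials in $s$ of degree at most $k$. It consists of a translation of the variables, which has determinant 1, followed by a relabeling of the monomials. It therefore preserves volume, and its norm is bounded uniformly in $z$. Inequality (8) follows from the case $d=1$, applied to $F(z+\zeta(s),y)$, and Minkowski's inequality in $z$.

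The function $E$ is Lipschitz with constant $(k+1)/\delta$. Consider the open cubes of radius $\lambda\delta/(2(k+1)A)$ about the points of $\mathcal Q$. They are disjoint, they lie in $\{|P|\le A+1\}$, and $|E|\ge\lambda/2$ on them. Thus (8) yields
$$\#\mathcal Q\cdot c\,(\lambda\delta)^{k+1}\lambda^p\le C\delta^{k-\eta}.\qquad∎$$

## 5 Normal Form for a Regular Family

A single patch is considered and the index $b$ is omitted. Let $f_\sigma=f*G_\sigma$. The contribution of the patch to $H(\theta)$ is $\int_Uh(\theta,u)f_\sigma(\Phi(\theta,u))\,du$. The next lemma expresses the patches near $\theta_0$ as graphs over the patch at $\theta_0$.

**Lemma 3.** *There are $\rho_0,c_0>0$ and an integer $\kappa\ge1$ such that, for all $\theta_0\in T$ and $0<\rho\le\rho_0$, there is a smooth function $g:[0,1]^n\times U\to\mathbb R$ with the following properties.*

*(a) For each multi-index $\alpha$, $\partial_u^\alpha g$ is bounded and is Lipschitz in its first argument, with constants independent of $\theta_0$ and $\rho$.*

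*(b) For all $a,a'\in[0,1]^n$ and $u\in U$,*
$$\max_{|\alpha|\le\kappa}\big|\partial_u^\alpha g(a,u)-\partial_u^\alpha g(a',u)\big|\ge c_0|a-a'|,$$
*where $|\alpha|$ denotes the order of the multi-index.*

*(c) If $\theta=\theta_0+\rho a\in T$, then the contribution of the patch to $H(\theta)$ is within $C\rho$ of*
$$\int_Uh(\theta_0,u)\,f_\sigma\big(\Phi(\theta_0,u)+\rho\,g(a,u)\,\nu(\theta_0,u)\big)\,du.$$

*Proof.* Consider the equation
$$\Phi(\theta_0+\tau,w)=\Phi(\theta_0,u)+Y\nu(\theta_0,u) \tag{9}$$
in the unknowns $(w,Y)$. At $\tau=0$ it has the solution $(u,0)$, and the derivative with respect to $(w,Y)$ is invertible there by (R1). The implicit function theorem and compactness give analytic solutions $w(\theta_0,\tau,u)$, $Y(\theta_0,\tau,u)$ on a neighborhood of $T\times\{|\tau|\le\rho_0\}\times U$. Define
$$g(a,u)=Y(\theta_0,\rho a,u)/\rho.$$
Then $g(0,u)=0$ and $\nabla_ag(a,u)=(\nabla_\tau Y)(\theta_0,\rho a,u)$, which gives (a).

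Differentiate (9) at $\tau=0$ and take the scalar product with $\nu$. The result is
$$v\cdot\nabla_\tau Y(\theta_0,0,u)=\nu\cdot\partial_v\Phi(\theta_0,u).$$
If $|v|=1$, then this function of $u$ is analytic and, by (R3), not identically zero. At each $u\in U$, one of its derivatives, possibly of order 0, is nonzero. The same derivative is nonzero for nearby $(\theta_0,v,u)$. By compactness, there are $\kappa$ and $c_0$ such that
$$\max_{|\alpha|\le\kappa}\big|v\cdot\nabla_\tau\partial_u^\alpha Y(\theta_0,0,u)\big|\ge2c_0|v|$$
for all $\theta_0,v,u$. On integrating along the segment from $a'$ to $a$,
$$\partial_u^\alpha g(a,u)-\partial_u^\alpha g(a',u)=(a-a')\cdot\nabla_\tau\partial_u^\alpha Y(\theta_0,0,u)+O(\rho|a-a'|).$$
This gives (b), after $\rho_0$ is reduced.

The map $u\mapsto w(\theta_0,\rho a,u)$ is within $C\rho$ of the identity in the $C^1$ norm. If $\rho_0$ is small, then it is injective on $U$, with Jacobian $1+O(\rho)$. Its image has volume $1+O(\rho)$ and lies within $C\rho$ of $U$, so the image differs from $U$ by a set of volume $O(\rho)$. Extend $h$ to a bounded Lipschitz function and change variables from $w$ to $u$ in $\int h(\theta,w)f_\sigma(\Phi(\theta,w))\,dw$. Part (c) follows from (9), the bound $0\le f_\sigma\le1$, and $|h(\theta,w)-h(\theta_0,u)|\le C\rho$. ∎

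Let $h_*$ be a positive upper bound for all the $h_b$. Define
$$F(u,y)=\frac{h(\theta_0,u)}{h_*}\,f_\sigma\big(\Phi(\theta_0,u)+\rho y\,\nu(\theta_0,u)\big),\qquad\mathcal H(a)=\int_UF\big(u,g(a,u)\big)\,du. \tag{10}$$
The function $F$ has values in $[0,1]$. Each unit directional derivative of $G_\sigma$ has $L^1$ norm at most $1/\sigma$, so $F$ is Lipschitz in $y$ with constant
$$L=\max\{1,\rho/\sigma\}.$$

An unbiased estimate of $F(u,y)$ with values in $[0,1]$ is obtained by reading $f$ at one point with a Gaussian displacement. By (4), an unbiased estimate of $D_\delta(u,y)$ with values in $[-1,1]$ is obtained from two readings. Averages over $u$ are estimated by choosing $u$ at random. By Hoeffding's inequality, any such average is found to within $\lambda$, with failure probability at most $e$, in $C\lambda^{-2}\ln(2/e)$ steps. Fresh random numbers are used for every estimate.

## 6 Algorithms

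### 6.1 Preliminaries

Let $F$ and $g$ be as in (10). Let $\delta\le1$ be a power of 2, let $0<\lambda\le1/2$, and define
$$W(a)=\int_UD_\delta\big(u,g(a,u)\big)\,du.$$
A closed dyadic cube of side $\delta$ in $[0,1]^n$ is *active* if $|W|\ge6\lambda$ at some point of it. Algorithm 1 lists the active cubes. It starts at a random point of $U$ and extends polynomials over larger and larger neighborhoods of that point. It stops while the polynomials still approximate $g$ well, and then converts them to parameter values using Lemma 3(b).

Fix an integer $l\ge\kappa n/\eta$, and let $\mathcal A$ be the set of multi-indices of order at most $l$. Note that $l\ge\kappa$. The degree is made large so that the final conversion is cheap. Lemma 2 permits this, because its exponent of $\delta$ is independent of the degree.

Given a *seed* $z\in U$, define
$$P_q(u)=\sum_{\alpha\in\mathcal A}q_\alpha(u-z)^\alpha,\qquad q(a)_\alpha=\partial_u^\alpha g(a,z)/\alpha!.$$
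Let $\pi q$ be the vector of coordinates $q_\alpha$ with $|\alpha|\le\kappa$. By Lemma 3, there is a constant $A\ge1$ such that, for every seed,
$$|q(a)|\le A,\qquad|g(a,u)-P_{q(a)}(u)|\le A|u-z|^{l+1}, \tag{11}$$
$$A^{-1}|a-a'|\le|\pi q(a)-\pi q(a')|\le A|a-a'|. \tag{12}$$
In particular, $g$ is Lipschitz in $a$ with constant $A$.

Let $\Delta=\lambda\delta/\#\mathcal A$. A *cell of level $i$* is a set
$$\prod_{\alpha\in\mathcal A}\big[q_\alpha,\;q_\alpha+2^{i|\alpha|}\Delta\big),\qquad q_\alpha\in2^{i|\alpha|}\Delta\,\mathbb Z.$$
The vector $q$ is its *corner*. A cell is *admissible* if it meets $[-A,A]^{\mathcal A}$. Each cell of level $i$ is the union of a bounded number of cells of level $i-1$.

Let $I_i$ be the dyadic cube of side $2^{-i}$ in $U$ which contains $z$. It is unique for almost all $z$. The *score* of a cell of level $i$ with corner $q$ is the average of $D_\delta(u,P_q(u))$ over $I_i$.

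Let $i_1$ be the least integer such that $2^{i_1}\ge A/\Delta$, and let $i_0$ be the least integer such that $2^{i_0(l+1)}\ge A/\Delta$. Then $0\le i_0\le i_1$. There are at most $C/\Delta$ admissible cells of level $i_1$, because there are at most three choices for each $q_\alpha$ with $\alpha\ne0$. The choice of $l$ gives
$$2^{i_0\kappa n}\le C\Delta^{-\eta}. \tag{13}$$

At each level $i\ge0$, the number of admissible cells whose scores have absolute value at least $\lambda$ is at most
$$N_0=C\delta^{-1-\eta}\lambda^{-C}. \tag{14}$$
To see this, map $I_i$ onto $U$ by a translation and a dilation, and let $z'$ be the image of $z$. The polynomial $P_q$ becomes $\sum_\alpha2^{-i|\alpha|}q_\alpha(u-z')^\alpha$. The coefficients $2^{-i|\alpha|}q_\alpha$ belong to $\Delta\mathbb Z$ and have absolute value at most $A+1$. The change of basis from $(u-z')^\alpha$ to $u^\alpha$ and its inverse are uniformly bounded. Lemma 2, applied to the rescaled restriction of $F$ to $I_i\times\mathbb R$, gives (14).

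### 6.2 Algorithm 1

1. Input $\delta,\lambda$. Set $\mathcal L\leftarrow\emptyset$.
2. Choose $\lceil\lambda^{-1}\ln(2\lambda^{-1}\delta^{-n})\rceil$ independent uniform seeds in $U$.
3. For each seed:

   3.1. Let $\mathcal C$ be the set of admissible cells of level $i_1$.

   3.2. For $i=i_1,i_1-1,\ldots,i_0$:
   - Estimate the score of each cell in $\mathcal C$ to within $\lambda$. Delete the cell if the estimate has absolute value less than $2\lambda$.
   - If more than $N_0$ cells remain, output $\emptyset$ and stop.
   - If $i>i_0$, replace each cell by its admissible subcells of level $i-1$.

   3.3. For each remaining cell, with corner $q$, descend the tree of dyadic cubes of $[0,1]^n$ as far as side $\delta$. Discard a cube with side $s$ and center $a'$, together with its descendants, if
   $$|\pi q(a')-\pi q|>2^{i_0\kappa}\Delta+As.$$
   Add the surviving cubes of side $\delta$ to $\mathcal L$.
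4. Output $\mathcal L$.

**Lemma 4.** *Algorithm 1 takes at most $C\delta^{-1-3\eta}\lambda^{-C}$ steps. With probability at least $1-\lambda$, its output contains every active cube.*

*Proof.* For each seed there are at most $C(\Delta^{-1}+i_1N_0)$ estimates. If each uses $C\lambda^{-2}\ln(1/(\lambda\delta))$ samples, then all the estimates are accurate with probability at least $1-\lambda/2$.

In line 3.3, (12) shows that the centers of any two surviving cubes of side $s$ are within $2A(2^{i_0\kappa}\Delta+As)$ of each other. Since $s\ge\delta\ge\Delta$, at most $C2^{i_0\kappa n}$ cubes of each side survive for each cell. By (13), this number is at most $C\Delta^{-\eta}$. The time bound follows from (14), with the logarithmic factors absorbed in $C\delta^{-\eta}\lambda^{-C}$.

Suppose that all the estimates are accurate. Each retained cell then has a score of absolute value at least $\lambda$. By (14), the algorithm does not stop early.

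In each active cube, fix a point $a$ with $|W(a)|\ge6\lambda$. This choice does not involve the random numbers. Let $W_i(a)$ be the average of $D_\delta(u,g(a,u))$ over $I_i$. A seed is *good* for $a$ if $|W_i(a)|\ge5\lambda$ for $0\le i\le i_1$.

For a uniform seed, the sequence $W_i(a)$ is a martingale bounded by 1, with $W_0(a)=W(a)$. Suppose that $W(a)\ge6\lambda$, the other sign being similar. Stop the martingale when it first falls below $5\lambda$, or otherwise at $i_1$. Optional stopping gives
$$6\lambda\le5\lambda+\operatorname{Prob}\big(W_i(a)\ge5\lambda\text{ for all }i\le i_1\big).$$
Thus a seed is good for $a$ with probability at least $\lambda$. There are at most $\delta^{-n}$ active cubes. With probability at least $1-\lambda/2$, each of the chosen points has a good seed.

Take a good seed for $a$. For $i_0\le i\le i_1$, let $q$ be the corner of the cell of level $i$ containing $q(a)$. These cells are admissible and nested. For $u\in I_i$, it follows from (11) and the definition of $i_0$ that
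$$|P_q(u)-g(a,u)|\le\#\mathcal A\,\Delta+A2^{-i(l+1)}\le2\lambda\delta.$$
The score of the cell therefore differs from $W_i(a)$ by at most $2\lambda$. Its estimate has absolute value at least $2\lambda$, and the cell is retained.

At level $i_0$, $|\pi q(a)-\pi q|\le2^{i_0\kappa}\Delta$. By (12), no cube containing $a$ is discarded when this cell is processed in line 3.3. The active cube is added to $\mathcal L$. ∎

### 6.3 Algorithm 2

A *table* is a finite tree of dyadic cubes with root $[0,1]^n$, in which each internal node has all its $2^n$ children and each leaf carries a number. Algorithm 2 constructs a table for the function $\mathcal H$ in (10).

1. Input $\beta\in(0,1/2]$. Set $j_*=\lceil\log_2(L/\beta)\rceil$ and $\lambda=\beta/j_*$.
2. Run Algorithm 1 with $\delta=2^{-j}$ for $1\le j\le j_*$.
3. Mark the root, every listed cube, and every ancestor of a listed cube.
4. Divide each unmarked child of a marked cube into equal dyadic cubes, smaller than the child by a factor between $A/\beta$ and $2A/\beta$. These are the leaves.
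5. Estimate $\mathcal H$ at the center of each leaf to within $\beta$, with total failure probability at most $\beta$.
6. Output the table.

**Lemma 5.** *Algorithm 2 takes at most $CL^{1+4\eta}\beta^{-C}$ steps. With probability at least $1-2\beta$, its table is within $16\beta$ of $\mathcal H$ everywhere.*

*Proof.* By Lemma 4, the lists are made in at most $C(L/\beta)^{1+3\eta}(j_*/\beta)^C$ steps, and this also bounds their total length. Each listed cube has at most $j_*$ ancestors, and each marked cube gives at most $C\beta^{-n}$ leaves. Each estimate in line 5 takes $C\beta^{-2}\ln(L/\beta)$ steps. The time bound follows, since any fixed power of $j_*$ is at most $C(L/\beta)^\eta$.

With probability at least $1-j_*\lambda-\beta=1-2\beta$, every list contains all its active cubes and every estimate in line 5 is accurate. Assume that this is so. Define
$$\mathcal H_j(a)=\int_UF_{2^{-j}}\big(u,g(a,u)\big)\,du,\qquad0\le j\le j_*.$$
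Then $|\mathcal H-\mathcal H_{j_*}|\le L2^{-j_*}\le\beta$, and $\mathcal H_j$ is Lipschitz with constant $A2^j$. The difference $\mathcal H_j-\mathcal H_{j-1}$ is the function $W$ for $\delta=2^{-j}$.

The unmarked children of the marked cubes partition $[0,1]^n$. Let $Q$ be one of them, with side $2^{-j}$, where $1\le j\le j_*+1$. No listed cube is contained in $Q$. Thus $|\mathcal H_i-\mathcal H_{i-1}|<6\lambda$ on $Q$ for $j\le i\le j_*$, and
$$|\mathcal H-\mathcal H_{j-1}|\le\beta+6\lambda j_*=7\beta\quad\text{on }Q.$$
On each leaf within $Q$, $\mathcal H_{j-1}$ varies by at most $\beta$, so $\mathcal H$ varies by at most $15\beta$. The estimate at the center adds an error of at most $\beta$. ∎

### 6.4 Time Complexity

*Proof of Theorem 1.* Let $s$ be the length of the longest side of $S$. By (3), $s\le C\sigma R$. Set $\rho=\min\{s,c_1\varepsilon\}$, where $c_1\le\rho_0$ is a small constant. Cover $S$ by a grid of at most $C\varepsilon^{-n}$ cubes $\theta_0+\rho[0,1]^n$, with $\theta_0\in S$. For each cube and each patch, define $\mathcal H$ by (10). In every case $L\le CR$.

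Run Algorithm 2 for each cube and each patch, with $\beta=c_2\varepsilon^n$. On each cube, add the $b_0$ tables and multiply by $h_*$. Tables are combined by taking the union of their trees, which has at most the sum of their sizes. The leaves are intersected with $S$ to give boxes.

If all the runs succeed, then Lemmas 3(c) and 5 show that the error is at most $b_0(C\rho+16h_*\beta)$. Choose $c_1$, and then $c_2$, such that this error is at most $\varepsilon$ and the total failure probability, which is at most $C\varepsilon^{-n}\beta$, is at most $1/10$. The number of steps is at most $CR^{1+4\eta}\varepsilon^{-C}$.

Repeat the whole computation $C\ln(2/e_f)$ times. With probability at least $1-e_f$, more than half of the results are accurate throughout $S$, and then so is their pointwise median. Merging the trees and finding the median at each leaf brings the total to at most $CR^{1+4\eta}\varepsilon^{-C}\ln^2(2/e_f)$ steps. The theorem follows on replacing $\eta$ by $\eta/4$. ∎

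## 7 Lower Bounds

### 7.1 Number of Pixels Read

*Proof of Theorem 2.* By (3) and convexity, $S$ contains a segment $\theta_0+\tau v$, $0\le\tau\le c\sigma R$, with $|v|=1$. The quantity $\sigma^2v^\top K(\theta_0)v$ is bounded below by a positive constant. By (2), there are a patch $b$ and a point $u_0$ at which $(\nu_b\cdot\partial_v\Phi_b)^2h_b\ge c$. Both factors are bounded above, so both are bounded below.

It follows that the derivative of
$$\Xi(\tau,u)=\Phi_b(\theta_0+\tau v,u)$$
at $(0,u_0)$ has a uniformly bounded inverse. The second derivatives of $\Xi$ are bounded and $h_b$ is Lipschitz. There are thus constants $\rho_1,c_3\in(0,1)$, depending only on the family, with the following property. Let $U'=\{u\in U:|u-u_0|\le\rho_1\}$. For $u,u'\in U'$ and parameters $\tau,\tau'\le\rho_1$ on the segment,
$$\|\Xi(\tau,u)-\Xi(\tau',u')\|\ge c_3|\tau-\tau'|,\qquad h_b(\theta_0+\tau v,u)\ge c_3,$$
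where $\|\cdot\|$ is the Euclidean norm.

Since $\sigma R$ is bounded, there are $N_1\ge cR$ such parameters $\tau_i$ with spacing $(3+2\sqrt{d+1})\sigma/c_3$. Let $f_i$ be the indicator function of the union of the pixels within distance $\sigma$ of $\Xi(\tau_i,U')$. The $f_i$ have disjoint supports. If $Z$ is a standard Gaussian vector in $\mathbb R^{d+1}$, then the Hough transform of $f_i$ at $\theta_0+\tau_iv$ is at least
$$\varepsilon_0=c_3\,\rho_1^d\,\operatorname{Prob}(\|Z\|\le1).$$

Suppose that an algorithm makes at most $N_2$ readings. Fix its random numbers and run it on $f=0$. The points read meet the supports of at most $N_2$ of the $f_i$. On each of the other $f_i$ the run is identical. If $i$ is uniformly distributed, then the probabilities of reporting a structure on $f_i$ and on $0$ differ by at most $N_2/N_1$. They must differ by at least $1/3$, so $N_2\ge N_1/3$. ∎

### 7.2 Disconnected Structures

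Condition (R3) cannot be replaced in Theorem 1 by the condition that $K$ is positive definite, if the structure is disconnected. Let $M(\theta)$ consist of two horizontal unit segments, of equal weight, at heights $\theta_1$ and $2+\theta_2$, where $\theta\in[0,1]^2$. If $f(x)=(1+\cos(x_2/\sigma))/2$, then
$$H(\theta)=\frac12+\frac{e^{-1/2}}4\Big(\cos\frac{\theta_1}\sigma+\cos\frac{2+\theta_2}\sigma\Big).$$
A box on which $H$ is within $0.1$ of a constant has both sides shorter than $2\pi\sigma$. At least $cR^2$ boxes are needed.

## 8 Conclusion

The Rao volume counts the structures which might be present in an image. For a regular family of curves or hypersurfaces, and a small fixed additive accuracy, the cost of finding which of them are present is the Rao diameter, raised to the power $1+o(1)$. This holds for every bounded image and for any fixed number of parameters. The reason is that the detail in an image at scale $\delta$ can follow only about $1/\delta$ different polynomial graphs, and these can be found by growing them from a few random points.

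The algorithms have not been implemented, and no claim is made about their speed on images of ordinary size. The following problems remain open.

1. Determine the best dependence on $\varepsilon$, in particular for circles and ellipses.
2. Determine whether the factor $R^\eta$ can be replaced by a power of $\ln R$.
3. Find out whether structures of higher codimension, such as space curves and collineations, can be detected with an exponent independent of the number of parameters.
4. Obtain bounds which remain uniform as the structures degenerate, for example as an ellipse approaches a pair of lines.
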